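# Learning to Predict in LWF Chain Graphs: The Price of Markov Blanket Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov blanket of a target contains everything needed to predict it. This paper asks whether it also contains everything needed to *learn* the predictor. For Bayesian networks it does. We show that for chain graphs (CGs) under the Lauritzen-Wermuth-Frydenberg (LWF) interpretation it does not, and we determine the loss. For well-conditioned Gaussian LWF CGs of bounded degree, the minimax excess risk from $N$ samples has order $1/N$, whatever the size of the graph or the blanket. If the variables outside the blanket are discarded, it has order $N^{-\alpha}$, even when the graph is known. We compute $\alpha<1$ exactly, and it can be arbitrarily small. We give an optimal algorithm that uses the discarded variables during training only. For binary variables, under a standard cryptographic assumption, discarding them turns a polynomial-time learning problem into an intractable one.

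## 1 INTRODUCTION

A graphical model tells its user which variables matter for a task. Bayesian networks (BNs) do this with arrows, Markov networks (MNs) with undirected edges, and chain graphs with both. Under the interpretation of Lauritzen and Wermuth (1989) and Frydenberg (1990), a CG describes a sequence of MNs, each conditioned on its parents.

When the task is to predict a target $T$, the variables that matter form its Markov blanket $\mathbf{Mb}(T)$. Javidian, Valtorta and Jamshidi (2020) showed that in an LWF CG the blanket consists of the parents, children, neighbors and *complex-spouses* of $T$. They gave algorithms that find it, with variable selection as one motivation. In that application one finds the blanket, deletes the other columns of the data, and fits a predictor to what remains.

The best predictor does not use the deleted columns, but the best method of learning it might. We ask how much is lost by deleting them.

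In a BN, all factors that involve $T$ are fitted from blanket columns. In a Gaussian MN of bounded degree, least squares on the blanket already has the optimal rate. Complex-spouses change the picture, because they affect the prediction through undirected paths that can leave the blanket. Each edge of such a path may be easy to measure while the effect of the whole path is too weak to measure directly. There may also be enough complex-spouses for these weak effects to add up.

The contributions are the following.

(1) We prove that blanket selection preserves the Gaussian maximum likelihood predictor, for all targets in all ancestral subgraphs, exactly when the CG is Markov equivalent to a BN (Section 4).

(2) We determine the minimax rate of learning from the blanket alone (Section 4).

(3) We give an algorithm with the dimension-free rate $1/N$, and show that this rate requires polynomially many of the discarded variables. A variant needs neither the edges nor faithfulness (Section 5).

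(4) We show that blanket selection can make learning computationally infeasible (Section 6).

## 2 RELATED WORK

**Markov Blankets for Prediction.** Wan et al. (2026) measure the gain from restricting a regressor to the blanket in directed acyclic graph (DAG) models. Gajewski et al. (2026) find that DAG constraints on variables outside the blanket do not improve linear prediction. Caruana and de Sa (2003) observed empirically that variables rejected by feature selection can help as extra training outputs.

**Collapsibility and Efficiency.** Collapsibility theory asks when estimates survive the removal of variables (Asmussen and Edwards, 1983; Didelez and Edwards, 2004), and Theorem 1 belongs to that tradition. Guo et al. (2023) identify the variables needed to estimate a causal effect efficiently in a DAG. Meng et al. (2014) reduce the variance of local estimates in Gaussian MNs by enlarging neighborhoods. These works concern equality of estimates or asymptotic variance, rather than a change of rate.

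**Privileged Information.** Vapnik and Vashist (2009) study variables that are available only during training. Pechyony and Vapnik (2010) construct an example in which they speed up empirical risk minimization. Karlsson et al. (2022) prove a variance reduction for linear Gaussian time series whose intermediate states are privileged.

In our setting the extra variables are independent of the target given the features, and the lower bounds apply to every learner. To our knowledge, no minimax or computational separation between a Markov blanket and the full data was previously known.

## 3 DEFINITIONS AND CONCEPTS

An *LWF CG* $G=(V,E)$ has directed and undirected edges and no partially directed cycle. Let $n=|V|$. We write $pa(v)$, $ch(v)$ and $ne(v)$ for parents, children and neighbors, and put $bd(v)=pa(v)\cup ne(v)$ and $cl(v)=bd(v)\cup\{v\}$. The *degree* of a node counts all adjacent nodes. A set $A$ is *ancestral* if it contains $bd(v)$ for each $v\in A$. The *chain components* are the components of the undirected part of $G$. We order them so that all arrows point forward.

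A node $w$ is a *complex-spouse* of $T$, written $w\in csp(T)$, if $G$ has an induced subgraph $T\to v_1-\cdots-v_r\leftarrow w$. Then
$$\mathbf{Mb}(T)=bd(T)\cup ch(T)\cup csp(T),$$
and we put $\mathbf{Mb}[T]=\mathbf{Mb}(T)\cup\{T\}$. If a component $\tau$ contains a child of $T$, then $pa(\tau)\subseteq\mathbf{Mb}[T]$. Indeed, for another parent $w$ not adjacent to $T$, a shortest path in $\tau$ from $ch(T)$ to $ch(w)$ shows that $w\in csp(T)$.

**Gaussian models.** The centered nonsingular Gaussian distributions that are Markov to $G$ are parametrized by two $V\times V$ matrices (Lauritzen, 1996; Peña, 2011). The matrix $K$ is positive definite, with $K_{uv}=0$ unless $u=v$ or $u-v$. The matrix $B$ has $B_{vu}=0$ unless $u\to v$. Given the earlier components,
$$X_\tau\sim\mathcal N\big(K_{\tau\tau}^{-1}(BX)_\tau,\;K_{\tau\tau}^{-1}\big).$$
Put $L=K-B$, so that $LX\sim\mathcal N(0,K)$, and let $\Sigma$ be the covariance of $X$. The variable $(LX)_v$ has covariance $1$ with $X_v$, and covariance $0$ with every other variable in its own or an earlier component. Hence
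$$\Sigma_{ZZ}L_{vZ}^\top=e_v\tag{1}$$
for every set $Z\supseteq cl(v)$ that lies within those components.

Since $\Sigma^{-1}=L^\top K^{-1}L$, column $T$ of $\Sigma^{-1}$ is
$$\omega=L^\top e_T-b+B^\top u,\qquad b=Be_T,\quad u=K^{-1}b.\tag{2}$$
In particular $\omega_T=K_{TT}+b^\top K^{-1}b$. The best predictor of $X_T$ is $f^*(x)=-\sum_{v\ne T}\omega_vx_v/\omega_T$.

**Risk.** A learner receives $N$ independent rows, with sample covariance $S$, and returns a possibly nonlinear predictor $\hat f$. Its *risk* is the excess squared error $\mathbb E(\hat f(X)-f^*(X))^2$ on a fresh row.

Fix an integer $\Delta\ge3$ and reals $M>\kappa>1$. Let $\mathcal P(G)$ consist of the distributions above with
$$I\preceq K\preceq\kappa I,\qquad M^{-1}I\preceq\Sigma\preceq MI.$$
The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Delta,\kappa,M$. Norms are Euclidean or operator norms unless marked. On $\mathcal P(G)$ we have $\|L\|\le\Gamma:=\sqrt{\kappa M}$, $\|B\|\lesssim1$, $\|\omega\|\le M$ and $\omega_T\ge1$. The zero predictor has risk at most $M$, so upper bounds need only be proved for large $N$.

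Define
$$\mathcal R_m(N)=\sup_{G,T}\ \inf_{|U|\le m}\ \inf_{\hat f}\ \sup_{P\in\mathcal P(G)}\mathbb E(\hat f(X)-f^*(X))^2.$$
Here $G$ ranges over CGs of any size with degrees at most $\Delta$, and the learner sees only the columns $\mathbf{Mb}[T]\cup U$. Thus it knows the graph and may keep $m$ extra columns of its choice. Blanket selection is the case $m=0$, and the full data is the case $m=\infty$.

## 4 MARKOV BLANKET SELECTION IN LWF CHAIN GRAPHS

We first determine when nothing is lost. Call $G$ *lossless at $T$* if, on samples with $S\succ0$, the Gaussian maximum likelihood estimate (MLE) of $f^*$ is a function of the columns $\mathbf{Mb}[T]$.

**Theorem 1.** *The induced subgraph $G_A$ is lossless at $T$ for every ancestral set $A$ and every $T\in A$ if and only if $G$ is Markov equivalent to a DAG.*

**Proof.** For a component $\tau$, form an undirected graph $G^\tau$ on $\tau\cup pa(\tau)$ by dropping directions and making $pa(\tau)$ complete. By Andersson et al. (1997), $G$ is Markov equivalent to a DAG exactly when every $G^\tau$ is chordal.

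If this holds for $G$, it holds for $G_A$. An equivalent DAG has the same model and the same blankets. Its MLE regresses each node on its parents. Only the regressions of $T$ and its children enter $f^*$, and these use only $\mathbf{Mb}[T]$.

Conversely, let $G^\tau$ have a chordless cycle $C$ of length at least four. Since $pa(\tau)$ is complete, we can choose $T\in C\cap\tau$. Let $A$ be the smallest ancestral set containing $\tau$. In $G_A$ the node $T$ has no children, so $\mathbf{Mb}[T]=cl(T)$. Choose $v\in C\setminus cl(T)$.

The MLE of the law of $X_\tau$ given $X_{pa(\tau)}$ is the same under $G_A$ and $G^\tau$, because both likelihoods contain this law as a separately parametrized factor. The fit under $G^\tau$ is the unique covariance in that model agreeing with $S$ on the diagonal and the edges (Dempster, 1972).

Take data with $S=(I-J_C/4)^{-1}$, where $J_C$ is the adjacency matrix of $C$ padded with zeros. This matrix is its own fit. Let $\rho_1,\rho_2>0$ be its correlations at distances one and two along $C$. The fitted coefficient of each cycle neighbor of $T$ is $\rho_1/(1+\rho_2)$.

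Now replace column $v$ by a nonzero column orthogonal to all the others. The fit becomes the Markov chain along the path $C\setminus v$, with all other variables independent. The coefficient becomes $\rho_1/(1+\rho_1^2)$.

Finally, $\rho_2-\rho_1^2$ has the sign of the covariance under $S$ of the two cycle neighbors given $X_T$. That covariance is an entry of $\sum_{i\ge0}(J_{C\setminus T}/4)^i$, and is positive because $C\setminus T$ is connected. So the two coefficients differ. ∎

Our main result measures the loss. Put
$$\lambda=\Delta-1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\gamma=\frac{\log(1/q^2)}{\log\lambda},\qquad\alpha=\frac{\gamma}{1+\gamma},$$
so that $q^2=\lambda^{-\gamma}$.

**Theorem 2.** *For all $N\ge1$,*
$$\mathcal R_0(N)\asymp N^{-\alpha}\qquad\text{and}\qquad\mathcal R_\infty(N)\asymp N^{-1}.$$
*Moreover, for all $m\ge0$,*
$$(1+m)^{-\gamma}N^{-\alpha}\ \lesssim\ \mathcal R_m(N)\ \lesssim\ N^{-1}+(1+m)^{-\gamma}.$$

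The proof is completed in Section 5. The last display shows that keeping $N^{o(1)}$ extra columns does not improve the exponent $\alpha$.

**Example 1.** For $\Delta=5$ and $\kappa=9$ we get $\alpha=1/2$. Risk $\varepsilon$ then takes order $\varepsilon^{-1}$ samples with the full data, and order $\varepsilon^{-2}$ samples after error-free blanket selection. For every fixed $\Delta$, the exponent $\alpha$ tends to $0$ as $\kappa\to\infty$.

### 4.1 Learning from the Blanket Alone

Let $D_k$ be the set of nodes joined to a child of $T$ by an undirected path of length at most $k$. Then $|D_k|\le\Delta\sum_{i\le k}\lambda^i\le2\Delta\lambda^k$. Let $u^{(k)}$ be $K_{D_kD_k}^{-1}b_{D_k}$ padded with zeros, and define $\omega^{(k)}$ by putting $u^{(k)}$ in place of $u$ in (2). The next lemma uses the polynomial approximation argument of Demko et al. (1984).

**Lemma 3.** *We have $\|u^{(k)}\|\lesssim1$ and $\|\omega-\omega^{(k)}\|\lesssim q^k$. The vector $\omega^{(k)}$ is supported on $\{T\}\cup Z_k$, where $Z_k\subseteq\mathbf{Mb}(T)$ depends only on $G,T,k$ and $|Z_k|\lesssim\lambda^k$.*

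**Proof.** The vector $u^{(k)}$ is the orthogonal projection of $u$ onto the vectors supported on $D_k$, in the norm $\|x\|_K=(x^\top Kx)^{1/2}\ge\|x\|$. Thus $\|u^{(k)}\|\le\|u\|_K\le\|b\|\lesssim1$.

Let $\chi$ be the Chebyshev polynomial of degree $k+1$ for the interval $[1,\kappa]$, normalized by $\chi(0)=1$. On that interval $|\chi|\le2q^{k+1}$. Write $\chi(t)=1-tp(t)$. Since $p$ has degree $k$, the vector $p(K)b$ is supported on $D_k$. Therefore
$$\|u-u^{(k)}\|\le\|u-p(K)b\|_K=\|\chi(K)u\|_K\le2q^{k+1}\|b\|.$$
Multiplying by $B^\top$ gives the second claim. For $Z_k$, take the nodes adjacent to $T$ together with the parents of nodes of $D_k$, omitting $T$. ∎

**Lemma 4.** $\mathcal R_0(N)\lesssim N^{-\alpha}$.

**Proof.** Take the largest $k$ with $\lambda^k\le N^{1-\alpha}$, and regress $X_T$ on $X_{Z_k}$ by least squares. Lemma 3 bounds the approximation error by $M\|\omega-\omega^{(k)}\|^2\lesssim q^{2k}\asymp N^{-\alpha}$. For jointly Gaussian variables and large $N$, the estimation error is
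$$\operatorname{Var}(X_T\mid X_{Z_k})\,\frac{|Z_k|}{N-|Z_k|-1}\lesssim N^{-\alpha}.\qquad∎$$

### 4.2 The Lower Bound

We use the van Trees argument (Gill and Levit, 1995). Differentiating in the direction of the test point lets it cover nonlinear predictors.

**Lemma 5.** $\mathcal R_m(N)\gtrsim(1+m)^{-\gamma}N^{-\alpha}$ *and* $\mathcal R_\infty(N)\gtrsim N^{-1}$.

**Proof.** **(1) The model.** Let $r\ge0$ be least with $\lambda^r\ge2m$. Let $j\ge1$ be least with $(\lambda/q^2)^j\ge N$, and put $k=r+j$. Let $\tau$ be an undirected complete $\lambda$-ary tree of depth $k$ with root $c$. Add an arrow $T\to c$, and a private parent $w_\ell\to\ell$ for every leaf $\ell$. All degrees are at most $\Delta$, and $\mathbf{Mb}(T)$ consists of $c$ and the nodes $w_\ell$.

Let $J$ be the adjacency matrix of $\tau$, put $t=(\kappa-1)/4$, and set
$$K_{\tau\tau}=\tfrac{\kappa+1}{2}I-\tfrac{t}{\sqrt\lambda}J,\qquad K_{TT}=K_{w_\ell w_\ell}=1,\qquad B_{cT}=\delta,\qquad B_{\ell w_\ell}=\delta\sigma_\ell,$$
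where $|\sigma_\ell|\le1$. Since $\|J\|\le2\sqrt\lambda$, we have $I\preceq K\preceq\kappa I$. Also $\|B\|\le\delta$, so $\|\Sigma^{-1}-K\|\le2\delta+\delta^2$. Fix $\delta\in(0,1]$, depending only on $\kappa$ and $M$, small enough that the bounds on $\Sigma$ hold strictly.

Let $g_h$ be the root-to-leaf entry of the inverse of the same matrix on a tree of depth $h$. On the normalized indicator vectors of the levels, this matrix acts as a tridiagonal matrix of order $h+1$, with diagonal $t(q+q^{-1})$ and off-diagonal $-t$. Cramer's rule gives
$$g_h=\lambda^{-h/2}\,\frac{q^{-1}-q}{t\,(q^{-h-2}-q^{h+2})}\asymp(q/\sqrt\lambda)^h.$$
Writing $W_\ell=X_{w_\ell}$, equation (2) gives
$$f^*(X)=\frac{\delta X_c-\delta^2g_k\sum_\ell\sigma_\ell W_\ell}{\omega_T},\tag{3}$$
where $\omega_T\in[1,2]$ does not depend on $\sigma$.

**(2) The prior.** Fix $U$ with $|U|\le m$. Call a node at depth $r$ *free* if no node of $U$ lies strictly below it in the tree. At least half of the nodes at that depth are free. Let $H$ be the set of tree nodes strictly below free nodes, and let $\Lambda$ be the set of leaves in $H$. Then $s:=|\Lambda|\ge\lambda^k/2$.

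We may reveal every column outside $H$, in both the training rows and the test row. Put $\sigma_\ell=1$ outside $\Lambda$. On $\Lambda$, draw the $\sigma_\ell$ independently with density $\cos^2(\pi\sigma/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

**(3) The information in one row.** The inputs $X_T$ and $W_\ell$ are independent standard normals for every $\sigma$. Put $O=\tau\setminus H$. Given the inputs, $X_O$ is Gaussian with covariance $(K_{\tau\tau}^{-1})_{OO}\preceq I$. The linear coefficient of its log-density is
$$(BX)_O-K_{OH}K_{HH}^{-1}(BX)_H.$$
This depends on $\sigma_\Lambda$ only through the term $a\sum_{\ell\text{ below }y}\sigma_\ell W_\ell$ at each free node $y$, where
$$a=\delta t\,g_{j-1}/\sqrt\lambda,\qquad a^2\asymp(q^2/\lambda)^j\le1/N.$$
Given the inputs, the Fisher information in a direction $z\in\mathbb R^\Lambda$ is therefore at most
$$a^2\sum_{y\text{ free}}\Big(\sum_{\ell\text{ below }y}z_\ell W_\ell\Big)^2.\tag{4}$$

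**(4) The bound.** We may assume that the risk averaged over the prior is finite. Let $z$ be the vector $W_\Lambda$ of the test row, and let $z_y$ be its part below $y$. Let $p$ be the joint density of $\sigma_\Lambda$ and the other revealed data, given $z$. Put $\Psi=z\cdot\nabla_\sigma\log p$.

The prior vanishes at $\pm1$, and $\hat f$ depends only on the data. Integration by parts and (3) give
$$\big|\mathbb E[(\hat f-f^*)\Psi]\big|=\big|\mathbb E[z\cdot\nabla_\sigma f^*]\big|=\delta^2g_ks/\omega_T.$$
The score $\Psi$ is a sum of uncorrelated terms from the prior, the training rows and the test row. By (4),
$$\mathbb E[\Psi^2\mid z]\le\pi^2\|z\|^2+Na^2\|z\|^2+a^2\sum_y\|z_y\|^4.$$
There are $s/\lambda^j$ free nodes, and $\mathbb E\|z_y\|^4\le3\lambda^{2j}$. Hence
$$\mathbb E\Psi^2\le s(\pi^2+Na^2+3a^2\lambda^j)\lesssim s.$$
The Cauchy-Schwarz inequality yields
$$\mathbb E(\hat f-f^*)^2\gtrsim g_k^2s\asymp q^{2k}=\lambda^{-\gamma r}\lambda^{-\gamma j}\gtrsim(1+m)^{-\gamma}N^{-\alpha}.$$

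For the second claim, take the graph $w\to T$ with $K=I$ and $B_{Tw}=\delta\sigma$. The same argument, with $z$ the test value of $X_w$, gives risk at least $\delta^2/(\pi^2+N\delta^2)$. ∎

**Remark 6.** For $m=0$ the graph above has $|\mathbf{Mb}(T)|\asymp N^{1-\alpha}$. Blanket selection thus multiplies the risk by a factor of the order of the blanket size. Assuming faithfulness does not help. The parameters used are limits of interior points of $\mathcal P(G)$, faithful parameters are dense (Peña, 2011), and the risk is lower semicontinuous by Fatou's lemma.

## 5 LEARNING PREDICTORS VIA DISCARDED VARIABLES

Algorithm 1 reads variables beyond the blanket, estimates the edges among them, and then eliminates those variables. Its output is a function of $\mathbf{Mb}(T)$ alone.

> **Algorithm 1: Grow, fit and shrink**
>
> **Input:** $G$, $T$, a radius $k$, and the sample covariance $S$.
>
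> *Phase 1: Grow.* Set $D=D_k$.
>
> *Phase 2: Fit.* For each $v\in D\cup\{T\}$, let row $v$ of $\hat L$ be row $v$ of $(S_{cl(v),cl(v)})^{-1}$, clipped entrywise to $[-\Gamma,\Gamma]$ and padded with zeros. Form the $D\times D$ matrix $\hat K$ from the diagonal and undirected entries. Form the $D\times V$ matrix $\hat B$ from the negated arrow entries.
>
> *Phase 3: Shrink.* Put $\hat b=\hat Be_T$. If the least singular value of $\hat K$ is at least $1/2$, put $\hat u=\hat K^{-1}\hat b$. Otherwise put $\hat u=0$. Set $\hat\omega=\hat L^\top e_T-\hat b+\hat B^\top\hat u$.
>
> **Output:** $\hat f(x)=-\sum_{v\ne T}\hat\omega_vx_v/\max(\hat\omega_T,1)$.

The algorithm estimates many edges. The error on each edge is weighted by an entry of $u^{(k)}$, and this vector has bounded norm, so the errors do not accumulate.

**Lemma 7.** *Algorithm 1 reads at most $2\Delta\lambda^{k+1}$ columns outside $\mathbf{Mb}[T]$. If $N>\Delta$ and $\lambda^k\le N^{1/\gamma}$, its risk on $\mathcal P(G)$ is $\lesssim N^{-1}+q^{2k}$.*

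**Proof.** The extra columns lie in $D_{k+1}$, which gives the first claim.

By (1), Phase 2 estimates rows of $L$. Each matrix $\Sigma_{cl(v),cl(v)}$ has order at most $\Delta+1$ and spectrum in $[1/M,M]$, so inversion is uniformly Lipschitz near it. Bernstein's inequality gives
$$\Pr(|\hat L_{vw}-L_{vw}|>\eta)\lesssim e^{-c_0N\eta^2}\tag{5}$$
for small $\eta$, with a constant $c_0>0$. Clipping bounds the error by $2\Gamma$, so (5) holds for all $\eta$ after decreasing $c_0$. Each fitted entry therefore has mean squared error $\lesssim1/N$.

Let $F$ be $\hat K-K_{DD}$ or $(\hat B-B_{DV})^\top$. It is supported on a fixed pattern with at most $\Delta+1$ entries in each row and column. For any deterministic $z$,
$$\mathbb E\|Fz\|^2\le(\Delta+1)\sum_{v,w}\mathbb E[F_{vw}^2]\,z_w^2\lesssim\|z\|^2/N.\tag{6}$$

The test in Phase 3 passes whenever all entry errors are at most $1/(2\Delta+2)$. By (5), it fails with probability $\lesssim\lambda^ke^{-c_1N}\lesssim1/N$, for a constant $c_1>0$. When it fails, $\|\hat u-u^{(k)}\|\lesssim1$. When it passes, $\|\hat K^{-1}\|\le2$ and
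$$\hat u-u^{(k)}=\hat K^{-1}\big[(\hat b-b)-(\hat K-K_{DD})u^{(k)}\big].\tag{7}$$
So (6) gives $\mathbb E\|\hat u-u^{(k)}\|^2\lesssim1/N$. Next,
$$\hat\omega-\omega^{(k)}=(\hat L-L)^\top e_T-(\hat b-b)+\hat B^\top(\hat u-u^{(k)})+(\hat B-B_{DV})^\top u^{(k)}.\tag{8}$$
Since $\|\hat B\|\le\Delta\Gamma$, each term has expected squared norm $\lesssim1/N$. Lemma 3 now gives $\mathbb E\|\hat\omega-\omega\|^2\lesssim N^{-1}+q^{2k}$.

Because $\omega_T\ge1$ and $\|\omega\|\le M$, the coefficient vectors of $\hat f$ and $f^*$ differ by at most $(1+M)\|\hat\omega-\omega\|$. The bound $\Sigma\preceq MI$ finishes the proof. ∎

**Proof of Theorem 2.** Lemmas 4 and 5 give the rate of $\mathcal R_0$ and all the lower bounds. If $m\ge2\Delta\lambda$, apply Lemma 7 with the largest $k$ such that
$$\lambda^k\le\min\{N^{1/\gamma},\,m/(2\Delta\lambda)\}.$$
Then $q^{2k}=\lambda^{-\gamma k}\lesssim N^{-1}+m^{-\gamma}$, which also covers $m=\infty$. For smaller $m$ the zero predictor suffices. ∎

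**Computational Complexity of Algorithm 1.** The algorithm inverts $O(\lambda^k)$ matrices of bounded order and solves one system of order $O(\lambda^k)$. For the radius above, its running time is polynomial in $N$ and independent of $n$ and $|\mathbf{Mb}(T)|$.

The gain does not depend on knowing the edges. A *dependence chain* is an ordered partition of $V$ into blocks such that undirected edges stay within blocks and arrows point to later blocks.

**Theorem 8.** *Given only $\Delta,\kappa,M$, a dependence chain and the full data, a learner can attain risk $\lesssim\log(nN)/N$ on $\mathcal P(G)$ in time $n^{O(\Delta)}\operatorname{poly}(N)$. With probability at least $1-1/N$, its predictor uses only $\mathbf{Mb}(T)$.*

The proof is in Appendix A. On the graphs of Remark 6, for large $N$, this learner has smaller worst-case risk than every learner that is told the whole graph but sees only the blanket.

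## 6 THE COMPUTATIONAL PRICE

We now take variables in $\{\pm1\}$, with $f^*$ again the conditional mean of $X_T$. In a known positive BN or MN with bounded boundaries, the log-odds of $T$ is linear in polynomially many known functions of the blanket. Fitting it is a convex problem.

We use the following assumption. There are efficiently constructible Boolean formulas $F_d(s,x)$ of depth $O(\log d)$, with $x\in\{\pm1\}^d$, that are *pseudorandom*: for a random key $s$, no polynomial-time oracle algorithm distinguishes $F_d(s,\cdot)$ from a random function with non-negligible advantage. This follows from the decisional Diffie-Hellman assumption (Naor and Reingold, 2004).

Cryptographic hardness of learning formulas goes back to Kearns and Valiant (1994), and Wies et al. (2023) show that seeing intermediate results can remove such hardness. The new step is to make a noisy chain component evaluate a formula exactly, so that the blanket reveals nothing else.

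**Theorem 9.** *There are LWF CGs $G_d$ with $\operatorname{poly}(d)$ binary nodes and $|bd(v)|\le6$, and families of distributions on them with all potentials in $[1/5,9/5]$, such that:*

*(a) From $O(\log d)$ full rows, $f^*$ can be found exactly with probability at least $1-1/d$, and then evaluated, in polynomial time.*

*(b) Under the assumption above, every learner that sees only $\mathbf{Mb}[T]$, and trains and predicts in polynomial time, has worst-case risk at least $0.07$ for large $d$.*

**Proof.** Write $F_d$ with NAND gates, and let $+1$ mean true. NAND is then the multilinear function $g(a,a')=(1-a-a'-aa')/2$. Put $\mu=4/5$. Let $x_1,\dots,x_d$ and $x_T$ be independent and uniform. To each subformula $\varphi$ we assign a graph with a root $v$, whose variable is $y_v$.

- If $\varphi=x_i$, add the arrow $x_i\to v$ and the potential $1+\mu y_vx_i$.
- If $\varphi$ is a key bit, give $v$ the potential $1+\mu y_v\theta_v$. The signs $\theta_v$ are the unknown parameters of the family.
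- If $\varphi=g(\varphi',\varphi'')$, do the following twice. Take fresh copies of the graphs for $\varphi'$ and $\varphi''$, with roots $v'$ and $v''$. Make $v,v',v''$ an undirected triangle with potential $1+\frac12y_v\,g(y_{v'}/\mu,\,y_{v''}/\mu)$.

All copies share the inputs $x_i$. The triangle potentials lie in $[15/64,113/64]$. The graph for $F_d$ is one chain component of size $4^{O(\log d)}$. Give its root $c$ the parent $T$ and the potential $1+\mu y_cx_T$. Then $\mathbf{Mb}(T)$ consists of $c$ and the inputs of the formula.

**(a)** A key node lies in one triangle and has no children. Given all other variables, the odds of $y_v=\theta_v$ are at least $9\cdot15/113$, so $\Pr(y_v=\theta_v)>0.54$. By Hoeffding's inequality, majority votes over $O(\log d)$ rows recover all the signs with probability at least $1-1/d$. Summing from the leaves to the root then computes $p(y_c\mid x,x_T)$, and hence $f^*$.

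**(b)** Let the signs agree with a key $s$. We claim that summing the product of the potentials of $\varphi$ over the component nodes below its root gives a multiple of $1+\mu y_v\varphi$. This holds at the leaves. At a gate, induction and multilinearity show that each triangle contributes a multiple of $1+y_v\varphi/2$. The claim follows from
$$(1+y_v\varphi/2)^2=\tfrac54(1+\mu y_v\varphi).$$
Consequently, with $F=F_d(s,x)$,
$$p(y_c\mid x,x_T)=\frac{(1+\mu y_cF)(1+\mu y_cx_T)}{2(1+\mu^2Fx_T)}.\tag{9}$$
Put $\zeta=y_cF$. By (9), $\Pr(\zeta=1\mid x)=61/82$ for either value of $F$. Bayes' rule gives $y_cf^*=20/61$ when $\zeta=1$, and $y_cf^*=20/21$ when $\zeta=-1$.

Given an oracle for $F$, simulate the blanket columns of the training rows and a test row using (9). Run the learner and clip its prediction to $[-1,1]$, which cannot increase the risk. Compute $f^*$ from the oracle, and accept with probability $(\hat f-f^*)^2/4$.

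Suppose the oracle is a random function. The test input is new except with probability at most $N2^{-d}$. In that case $F$ is a fresh uniform sign, so $\zeta$ is independent of everything the learner sees. The expected loss is then at least
$$\tfrac{61}{82}\cdot\tfrac{21}{82}\,\big(\tfrac{20}{21}-\tfrac{20}{61}\big)^2>0.074.$$
By pseudorandomness, the risk averaged over keys is at least $0.074-o(1)$. ∎

## 7 DISCUSSION AND CONCLUSION

The Markov blanket is commonly used to decide both what a predictor should read and what a training set should record. In BNs the two decisions agree. In LWF CGs the blanket settles the first, but using it for the second can raise the sample complexity by an arbitrarily large power. The chain components of the target's children should be kept during training.

The results are worst-case statements, and we report no experiments. Theorem 9(b) is conditional, and its input nodes have unbounded out-degree.

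Two questions remain open. The number of extra columns needed for the rate $1/N$ lies between the orders $N^{1/(\gamma(1+\gamma))}$ and $N^{1/\gamma}$, and we have not closed this gap. We also have not determined the rate when even the dependence chain is unknown.

## Appendix A: Proof of Theorem 8

We replace Phase 2 by a sparse feasibility problem in the style of Cai et al. (2011). Put $\varepsilon=C_0\sqrt{\log(nN)/N}$. We may assume that $\varepsilon$ is below a small constant, since otherwise the zero predictor suffices. For a suitable $C_0$, Bernstein's inequality gives $\max_{v,w}|S_{vw}-\Sigma_{vw}|\le\varepsilon$ with probability at least $1-1/N$. We first work on this event.

For each node $v$, let $Z$ be the union of its block and the earlier blocks. Put $\Gamma_1=(\Delta+1)\Gamma$. Find $y\in\mathbb R^Z$ with at most $\Delta+1$ nonzero entries such that
$$\|y\|_1\le\Gamma_1,\qquad\|S_{ZZ}y-e_v\|_\infty\le\Gamma_1\varepsilon.$$
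This takes one linear program for each candidate support.

Equation (1) applies to $Z$, because the component of $v$ can be ordered last in its block. So the true row $L_{vZ}^\top$ is feasible, and every solution satisfies
$$\|\Sigma_{ZZ}(y-L_{vZ}^\top)\|_\infty\le2\Gamma_1\varepsilon.$$
Restricting to the union of the two supports gives
$$\|y-L_{vZ}^\top\|\le\eta:=2M\Gamma_1\varepsilon\sqrt{2\Delta+2}.$$

Set the entries of $y$ of absolute value at most $\eta$ to zero, and use the result as row $v$ of $\hat L$. The support of $\hat L$ lies within that of $L$, and each entry has error at most $2\eta$. Let $\hat K$ be the within-block part of $\hat L$, and let $-\hat B$ be the rest. Then
$$\|\hat K-K\|,\ \|\hat B-B\|\le2(\Delta+1)\eta\le\tfrac12.$$

Run Phase 3 with $D=V$. Equations (7) and (8), with $u$ and $\omega$ in place of $u^{(k)}$ and $\omega^{(k)}$, give $\|\hat\omega-\omega\|\lesssim\varepsilon$. The risk on this event is therefore $\lesssim\varepsilon^2$. By the support inclusion, $\hat u$ is supported on the components that contain children of $T$. Hence $\hat\omega$ is supported on $\mathbf{Mb}[T]$.

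Finally, return the zero predictor if some search has no solution or if the coefficient vector has norm above $2M$. Neither happens on the event above. Off that event the risk is then bounded, and contributes $O(1/N)$. ∎
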